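# Limits to the convergence of modulus-based matrix splitting methods for weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Modulus-based methods; Matrix splitting methods; Attracting cycles; Lower bounds

**Abstract.** Mezzadri recently extended modulus-based matrix splitting methods to weighted horizontal linear complementarity problems and proved their local convergence. We study how far this result can be strengthened. Consider a weighted linear complementarity problem with positive weights and an irreducible $P$-matrix of order $n\ge2$. Fix any parameter matrix and any lower triangular splitting, excluding one value for each diagonal entry. We prove that, for an open set of known terms, the iteration has an attracting 2-cycle or fails from almost every starting iterate. Under non-degeneracy assumptions, the same holds for the Jacobi and Gauss-Seidel methods for horizontal problems. We then construct block diagonal problems, with matrices arbitrarily close to the identity, on which tuning does not help. For every choice of its scalar parameters, the AOR method has an attracting 2-cycle or a local convergence factor of at least $1-O(0.9^n)$ at every fixed point.

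## 1. Introduction

### 1.1. Formulation of the problem

Given $A,B\in\mathbb R^{n\times n}$, a known term $q\in\mathbb R^n$ and a weight $w\ge0$, the weighted horizontal linear complementarity problem (WHLCP) asks for $\xi,\eta\in\mathbb R^n$ with

$$A\xi-B\eta=q,\qquad \xi\ge0,\quad \eta\ge0,\qquad \xi\circ\eta=w. \tag{1}$$

Problems of this kind were introduced in [1]. The case $B=I$ is the weighted linear complementarity problem (WLCP). Unless otherwise stated, we assume that $w>0$ and that $\{A,B\}$ has the column $\mathcal W$-property. The latter means that $B$ is non-singular and that $C:=B^{-1}A$ is a $P$-matrix. Then (1) has exactly one solution for every $q$ [2].

Mezzadri [3] solves (1) by the iteration

$$Mx^{(k+1)}=Nx^{(k)}+(B\Theta-A)\big(|x^{(k)}|+|\tilde x^{(k)}|\big)+(A+B\Theta)\tilde x^{(k)}+\gamma q, \tag{2}$$

where $\gamma>0$, $\Theta=\gamma^2I$, $A+B\Theta=M-N$ and $\tilde x_j=w_j/(4x_j)$. In the variable $y=2x/\gamma$, this is $y^{(k+1)}=g(y^{(k)})$ with

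$$g(y)=y-2M^{-1}\big(A\xi(y)-B\eta(y)-q\big),\qquad
(\xi_j,\eta_j)=\begin{cases}(y_j,\ w_j/y_j)& y_j>0,\\ (-w_j/(\theta_jy_j),\ -\theta_jy_j)& y_j<0.\end{cases} \tag{3}$$

We allow any non-singular $M$ and any positive diagonal $\Theta=\operatorname{diag}(\theta_j)$ in (3).

For $w=0$, modulus-based splitting methods converge for every $q$ and every starting iterate under standard assumptions, for instance for suitable splittings of $H_+$-matrices [4–6]. For $w>0$, the mapping $g$ has $2^n$ fixed points, and [3, Theorems 4–9] give conditions under which one of them is attracting. These results are local, and the admissible values of $\gamma$ depend on the unknown solution. A further analysis of the convergence is proposed in [3] as future work, and we know of no stronger result for (2).

### 1.2. Aim and novelty

We show that these two restrictions cannot both be removed. For given $A,B,w$, call the pair $(M,\Theta)$ *generally convergent* if, for almost every $q$, the iteration (3) solves (1) from almost every starting iterate. This is much weaker than what is known for $w=0$.

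In Section 3 we consider the WLCP with lower triangular $M$ such that $m_{jj}\neq\theta_j$ for all $j$. We prove that no such pair is generally convergent if $A$ is irreducible and $n\ge2$. This holds for every such $P$-matrix and every positive weight, however small. If $M$ also follows the sparsity pattern of $A$, we obtain an exact characterization: a generally convergent pair exists if and only if $A$ is triangular up to a symmetric permutation. Under non-degeneracy assumptions, we also treat the Jacobi, Gauss-Seidel and unsplit methods for the WHLCP.

In Section 4 we let the scalar parameters of the accelerated over-relaxation (AOR) method depend on $q$ as well. We construct problems on which every choice without an attracting 2-cycle is unstable or exponentially slow in $n$. Section 5 gives an attracting 2-cycle under all the assumptions of [3, Theorem 4].

The closest negative results that we know concern Newton's method for unweighted problems, which cycles for specially constructed matrices [7,8]. The term "generally convergent" is adapted from polynomial root-finding, where McMullen [9] proved an impossibility theorem by unrelated means. Our cycles arise from a classical period-doubling bifurcation [10]. The work lies in showing that the splitting cannot avoid such cycles while keeping a stable fixed point for every $q$.

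### 1.3. Definitions and notation

We write $\rho(\cdot)$ for the spectral radius, $e_j$ for the unit vectors and $e$ for the vector of ones. A *cycle of a matrix* $C$ is a sequence of distinct indices $j_0,\dots,j_r$, with $r\ge1$, such that $c_{j_0j_1}c_{j_1j_2}\cdots c_{j_rj_0}\ne0$. A matrix has no cycles if and only if it is triangular up to a symmetric permutation. In an irreducible matrix of order $n\ge2$, every index lies on a cycle.

The mapping $g$ is smooth on $\Omega=(\mathbb R\setminus\{0\})^n$, and $G(y)$ denotes its Jacobian. At a fixed point, $\rho(G(y))$ is the *local convergence factor*. An *attracting 2-cycle* is a pair $z^+\ne z^-$ with $g(z^\pm)=z^\mp$ and $\rho(G(z^-)G(z^+))<1$.

A starting iterate is *successful* if all iterates lie in $\Omega$ and $(\xi(y^{(k)}),\eta(y^{(k)}))$ tends to the solution of (1). In that case $y^{(k)}$ approaches the finite set of fixed points and $y^{(k+1)}-y^{(k)}\to0$. Hence $y^{(k)}$ converges to a fixed point.

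**Definition 1.** The known term $q$ is *obstructed* for $(M,\Theta)$ if

- (a) $\rho(G(y))>1$ at every fixed point $y$ of $g$, or
- (b) $g$ has an attracting 2-cycle.

## 2. Fixed points and 2-cycles of the splitting iteration

For $y\in\Omega$, set

$$\omega_j=w_j/\theta_j,\qquad d_j=\omega_j/y_j^2,\qquad t_j=\eta_j(y)/\xi_j(y),$$

and let $D=\operatorname{diag}(d_j)$ and $T=\operatorname{diag}(t_j)$. Thus $t_j=\theta_jd_j$ if $y_j>0$, and $t_j=\theta_j/d_j$ if $y_j<0$. Define $R$ and $S$ by columns:

$$(Re_j,Se_j)=\begin{cases}(Ae_j,\ B\Theta e_j)&y_j>0,\\ (B\Theta e_j,\ Ae_j)&y_j<0.\end{cases}$$

Both matrices are constant on each orthant, and they are non-singular by the column $\mathcal W$-property. With component-wise division, $A\xi(y)-B\eta(y)=Ry-S(\omega/y)$. Therefore

$$G(y)=I-2M^{-1}K,\qquad K:=R+SD=B(C+T)\Delta, \tag{4}$$

where $\Delta$ is diagonal, with $\Delta_{jj}=1$ if $y_j>0$ and $\Delta_{jj}=d_j$ if $y_j<0$.

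For each $q$ there is exactly one fixed point in each orthant, and all of them share the same $T$; see also [3, Remark 4 and Lemma 2]. Changing the sign of the $j$-th component replaces $d_j$ by $1/d_j$. Every positive diagonal $T$ occurs for some $q$, so we may specify $q$ by specifying $T$.

**Lemma 1.** *The set of triples $(q,M,\Theta)$ with $q$ obstructed is open. In case (a), almost no starting iterate is successful. In case (b), a non-empty open set of starting iterates is unsuccessful. In particular, one obstructed $q$ rules out general convergence.*

**Proof.** The matrix $I-G$ is non-singular by (4), and so is $I-G(z^-)G(z^+)$ at an attracting 2-cycle. Openness follows from the implicit function theorem and the continuity of eigenvalues. In case (b), all iterates starting near the cycle are attracted to it.

For case (a) we use a standard stable-manifold argument (cf. [11]). On each orthant, $\det G$ is a polynomial in $d_1,\dots,d_n$ in which $d_1\cdots d_n$ has coefficient $(-2)^n\det S/\det M\ne0$. So $g$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $g$ are null.

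At a fixed point, split $\mathbb R^n=E^u\oplus E^c$ according to whether the eigenvalues of $G$ exceed 1 in modulus or not. In suitable norms, $G$ stretches vectors of $E^u$ by at least $b$ and vectors of $E^c$ by at most $a$, with $1<a<b$. Let $U$ be a small closed ball around the fixed point. If the difference of two points of $U$ satisfies $\|z^u\|\ge\|z^c\|$, then so does the difference of their images, and $\|z^u\|$ grows by a factor of at least $(a+b)/2$.

Hence the closed set of points whose iterates all stay in $U$ meets each translate of $E^u$ at most once. By Fubini's theorem, it is null. Every successful iterate lies in an iterated preimage of one of these $2^n$ null sets. □

The fractional terms in (3) allow us to write 2-cycles in closed form.

**Lemma 2.** *Let $y\in\Omega$. Assume that $-1$ is an algebraically simple eigenvalue of $G=G(y)$ and that all other eigenvalues lie in the open unit disc. Let $v,u$ be its right and left eigenvectors, with $u^Tv=1$. Set $F=2M^{-1}SD$, $H=K^{-1}SD$, $\kappa_j=(u^TF)_jv_j$ and*

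$$\ell=\sum_{j,k=1}^n\kappa_j\,(2H-I)_{jk}\,\frac{v_k^2}{y_jy_k}. \tag{5}$$

*If $\ell>0$, then $g$ has an attracting 2-cycle for some $q$.*

**Proof.** Let $Z=\operatorname{diag}(v_j/y_j)$. For $\varepsilon>0$, let $Q=(I+\varepsilon^2Z^2)^{1/2}$ and $E_\pm=Q\pm\varepsilon Z$. The matrices $E_\pm$ are positive diagonal and $E_+E_-=I$. Thus the points $z^\pm=E_\pm y=Qy\pm\varepsilon v$ lie in the orthant of $y$, and $\omega/z^\pm=Dz^\mp$. It follows that

$$A\xi(z^\pm)-B\eta(z^\pm)=(R-SD)Qy\pm\varepsilon Kv.$$

Choose $q=(R-SD)Qy$. Since $Gv=-v$ means $Kv=Mv$, we get $g(z^\pm)=z^\pm\mp2\varepsilon v=z^\mp$.

At $z^\pm$, the matrix $D$ in (4) is replaced by $DE_\mp^2$. Hence $G(z^\pm)=X\pm Y$, with $X=G-2\varepsilon^2FZ^2$ and $Y=2\varepsilon FZQ$. Passing to sums and differences of the block rows and columns, we find

$$
\begin{aligned}
\det\big(I-G(z^-)G(z^+)\big)&=\det\begin{pmatrix}I&-G(z^-)\\-G(z^+)&I\end{pmatrix}=\det\begin{pmatrix}I-X&-Y\\Y&I+X\end{pmatrix}\\
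&=\det(I-X)\,\det\big(I+X+Y(I-X)^{-1}Y\big).
\end{aligned}
$$

As $(I-G)^{-1}F=H$, the last matrix equals

$$I+G+2\varepsilon^2FZ(2H-I)Z+O(\varepsilon^4).$$

The adjugate of $I+G$ is $p\,vu^T$, where $p>0$ is the product of the numbers $1+\lambda$ over the other eigenvalues $\lambda$ of $G$. Also, $\det(I-G)>0$. Therefore, for small $\varepsilon$,

$$\det\big(I-G(z^-)G(z^+)\big)=2p\det(I-G)\,\ell\,\varepsilon^2+O(\varepsilon^4)>0.$$

The matrix $G(z^-)G(z^+)$ is close to $G^2$. So it has one real eigenvalue near 1, and all the others lie in the open unit disc. The sign of the determinant forces the former to be smaller than 1. □

**Remark 1.** Regard the simple eigenvalue $\lambda$ near $-1$ as a function of $d_1,\dots,d_n$. The first-order perturbation formula gives

$$\kappa_j=-d_j\,\partial\lambda/\partial d_j. \tag{6}$$

## 3. Failure of general convergence

### 3.1. Auxiliary lemmas

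We first reduce the number of fixed points to be examined from $2^n$ to two.

**Lemma 3.** *For every $\underline t>0$ there is $\bar t$ with the following property. If $t_j\ge\underline t$ for all $j$, and $t_j\ge\bar t$ for some $j$ with $y_j>0$, then $\rho(G(y))>1$.*

**Proof.** As $C$ is a $P$-matrix, $\det(C+T)\ge\det T$. By (4),

$$|\det(I-G)|\ge2^n\left|\frac{\det B}{\det M}\right|\prod_{y_j>0}t_j\prod_{y_j<0}\theta_j.$$

For large $\bar t$ this exceeds $2^n$, which is impossible if $\rho(G)\le1$. □

Fix an index $i$ and let $J$ be the set of the other indices. Consider the points $y$ with $\pm y_i>0$ and $y_j<0$ for all $j\in J$. We describe them by $s=d_i$ and $d=(d_j)_{j\in J}$, and write $G_\pm(s,d)$ for their Jacobians. These matrices are affine in $(s,d)$, so they extend to a neighborhood of $d=0$. By (4),

$$G_+(1,d)=G_-(1,d). \tag{7}$$

The points with Jacobians $G_+(s,d)$ and $G_-(1/s,d)$ are fixed points for the same $q$. Lemma 3 applies to all the other fixed points when $d>0$ is small. Hence, for $s$ near 1 and small $d>0$,

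$$\rho(G_+(s,d))>1\ \text{ and }\ \rho(G_-(1/s,d))>1\quad\Longrightarrow\quad q\text{ is obstructed}. \tag{8}$$

**Lemma 4.** *Let $T_J=\operatorname{diag}(\theta_j/d_j)_{j\in J}$ and $\sigma(d)=c_{ii}-C_{iJ}(C_{JJ}+T_J)^{-1}C_{Ji}$. At the points just described,*

$$2H_{ii}-1=\pm\frac{t_i-\sigma}{t_i+\sigma}. \tag{9}$$

*The function $\sigma$ extends analytically to $d=0$, with $\sigma(0)=c_{ii}$. If $i$ lies on a cycle of $C$, then $\sigma$ is not constant.*

**Proof.** The $(i,i)$ entry of $(C+T)^{-1}$ is $1/(t_i+\sigma)$. If $y_i>0$, then $SDe_i=t_iBe_i$, and (4) gives $H_{ii}=t_i/(t_i+\sigma)$. If $y_i<0$, then $SDe_i=d_iAe_i$, and $H_{ii}=[(C+T)^{-1}C]_{ii}=\sigma/(t_i+\sigma)$. This proves (9).

For small $d$,

$$\sigma(d)=c_{ii}-\sum_{k\ge0}C_{iJ}\big(-T_J^{-1}C_{JJ}\big)^kT_J^{-1}C_{Ji}.$$

Let $i,j_1,\dots,j_r$ be a shortest cycle through $i$. Then $j_k$ is at distance exactly $k$ from $i$ in the directed graph of $C$, so no other ordering of $j_1,\dots,j_r$ gives a cycle. Hence the coefficient of $d_{j_1}\cdots d_{j_r}$ consists of a single non-zero term. □

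### 3.2. Triangular splittings for the WLCP

We say that $M$ *follows the pattern of* $A$ if $m_{jk}=0$ whenever $j\ne k$ and $a_{jk}=0$.

**Theorem 1.** *Let $B=I$, let $A$ be a $P$-matrix and let $w>0$. Let $\Theta$ be positive diagonal, and let $M$ be non-singular and lower triangular with $m_{jj}\ne\theta_j$ for all $j$. Assume that*

- *(I) $A$ is irreducible and $n\ge2$, or*
- *(II) $A$ has a cycle and $M$ follows the pattern of $A$.*

*Then a non-empty open set of known terms is obstructed.*

**Proof.** By Lemma 1, it suffices to find one obstructed $q$.

Suppose first that $m_{jj}<\theta_j$ for some $j$, so that $|1-2\theta_j/m_{jj}|>1$. Let all entries of $T$ tend to infinity. The Jacobian at the negative fixed point tends to $I-2M^{-1}\Theta$, whose spectral radius exceeds 1. Lemma 3 applies to all the other fixed points, so $q$ is obstructed. From now on, $m_{jj}>\theta_j$ for all $j$.

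Let $i$ be the smallest index lying on a cycle of $A$, and write $a=a_{ii}$, $\theta=\theta_i$, $m=m_{ii}$. The eigenvalues of $G$ are the roots of $\det((\lambda-1)M+2K)$. At $d=0$, we have $Ke_j=\theta_je_j$ for $j\in J$. Hence all non-zero entries of $(\lambda-1)M+2K$ above the diagonal are in column $i$.

In case (I), $i=1$ and there are no such entries. In case (II), a cycle of this matrix would be a cycle of $A$. It would use an entry above the diagonal, and so contain an index smaller than $i$, which is impossible. In both cases the determinant is the product of the diagonal entries.

Thus the eigenvalues of $G_\pm(s,0)$ are $1-2\theta_j/m_{jj}\in(-1,1)$ for $j\in J$, together with

$$\lambda_+(s,0)=1-\frac{2(a+\theta s)}m,\qquad\lambda_-(s,0)=1-\frac{2(\theta+as)}m. \tag{10}$$

*Case 1: $m<a+\theta$.* Both numbers in (10) are smaller than $-1$ at $s=1$. So (8) applies for small $d>0$.

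*Case 2: $m>2a$ or $m>2\theta$.* If $m>2a$, take the sign $+$ and $s_0=(m-a)/\theta$, so that $t_i=m-a>a$. Otherwise, take the sign $-$ and $s_0=(m-\theta)/a$, so that $t_i=\theta a/(m-\theta)<a$.

In either case, $\lambda_\pm(s_0,0)=-1$ is simple, $\partial_s\lambda_\pm<0$, and the right-hand side of (9) is positive at $(s_0,0)$. By the implicit function theorem, for small $d>0$ there is $s(d)\to s_0$ with $\lambda_\pm(s(d),d)=-1$. The other eigenvalues remain in the open unit disc.

As $d\to0$, we have $1/y_j\to0$ for $j\in J$, while all other factors in (5) have finite limits. Hence $\ell$ tends to the value of $\kappa_i(2H_{ii}-1)v_i^2/y_i^2$ at $(s_0,0)$. By (6), $\kappa_i>0$ there, which also implies $v_i\ne0$. So $\ell>0$ for small $d$, and Lemma 2 applies.

*Case 3: $m=2a=2\theta$.* This is the only remaining possibility. Now $\lambda_\pm(s,0)=-s$ and the limit computed in Case 2 is zero, so we compare the two signs more precisely. Near $(s,d)=(1,0)$, the eigenvalues $\lambda_\pm(s,d)$ are simple and analytic, and $\kappa_i$ is close to 1. We normalize $v_i=1$. By (7), we can define

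$$\varphi(d)=1+\lambda_+(1,d)=1+\lambda_-(1,d).$$

By Lemma 4, $\sigma-\theta$ is not identically zero. Choose a vector $\hat d>0$ at which its lowest-order homogeneous part does not vanish. If $\varphi\not\equiv0$, require the same for $\varphi$. Set $d=\delta\hat d$ and let $\delta\downarrow0$.

If $\varphi<0$ for small $\delta$, then (8) applies with $s=1$. Otherwise, either $\varphi>0$ for small $\delta$ or $\varphi\equiv0$. In the latter case, all terms $O(\varphi)$ and $o(\varphi)$ below are zero. Since $\partial_s\lambda_\pm(1,0)=-1$, the equations $\lambda_\pm(s,d)=-1$ have solutions

$$s_\pm=1+\varphi+o(\varphi).$$

Let $\ell_\pm$ be the values of (5) at these two points. We estimate three groups of terms.

First, consider the terms with $j\in J$. By (6), $\kappa_j(1,d)=-d_j\,\partial\varphi/\partial d_j$. This function vanishes at $d=0$ to at least the same order as $\varphi$, so it is $O(\varphi)$ by the choice of $\hat d$. Hence $\kappa_j(s_\pm,d)=O(\varphi)$. As $1/y_j=O(\sqrt\delta)$, these terms contribute $o(\varphi)$.

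Second, consider the term $j=k=i$. By (9), $2H_{ii}-1$ equals $(\theta s-\sigma)/(\theta s+\sigma)$ for the sign $+$, and $(\sigma s-\theta)/(\sigma s+\theta)$ for the sign $-$. Both expressions have $s$-derivative $1/2$ at $(1,0)$. Thus, at $s=s_\pm$,

$$2H_{ii}-1=\pm\frac{\theta-\sigma}{\theta+\sigma}+\frac\varphi2+o(\varphi).$$

Third, consider the terms with $j=i$ and $k\in J$. Since $y_i/y_k=\mp\big(\delta\hat d_k\omega_i/(s\omega_k)\big)^{1/2}$,

$$2\sum_{k\in J}H_{ik}v_k^2\,\frac{y_i}{y_k}=\pm\sqrt\delta\;b_\pm(s,\delta),$$

where $b_\pm$ is analytic near $(1,0)$. At $s=1$, the matrix $K$, the vector $v$ and the columns of $SD$ with index in $J$ are the same for both signs. Hence $b_+(1,\delta)=b_-(1,\delta)=:b(\delta)$. At $s=s_\pm$, the sum is therefore $\pm\sqrt\delta\,b(\delta)+o(\varphi)$.

Collecting the three estimates, we obtain

$$\frac{y_i^2}{\kappa_i}\,\ell_\pm=\pm\psi(\delta)+\frac\varphi2+o(\varphi),\qquad
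\psi(\delta)=\frac{\theta-\sigma(\delta\hat d)}{\theta+\sigma(\delta\hat d)}+\sqrt\delta\,b(\delta). \tag{11}$$

The function $\psi$ is a convergent power series in $\sqrt\delta$. Its first summand contains only even powers and is not identically zero, while its second summand contains only odd powers. So $\psi$ has a constant non-zero sign for small $\delta>0$. Choosing this sign in (11) gives $\ell_\pm>0$, and Lemma 2 completes the proof. □

**Remark 2.** Let $D_A$ and $-L_A$ be the diagonal and strictly lower triangular parts of $A$. For $B=I$, the AOR splitting of [3] has $M=(D_A+\Theta-\beta L_A)/\alpha$. The condition $m_{jj}\ne\theta_j$ then excludes only the values $\alpha=1+a_{jj}/\theta_j$. It excludes nothing for the Jacobi and Gauss-Seidel methods, or when $B=I$ is not split. Notice also that $M$ and $\Theta$ may depend on $A$ and $w$ in any way.

The assumption that $A$ has a cycle cannot be dropped.

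**Corollary 1.** *Let $B=I$, let $A$ be a $P$-matrix and let $w>0$. Consider the pairs $(M,\Theta)$ in which $M$ is non-singular, is lower triangular, follows the pattern of $A$, and has $m_{jj}\ne\theta_j$ for all $j$. One of these pairs is generally convergent if and only if $A$ is triangular up to a symmetric permutation.*

**Proof.** Necessity follows from Theorem 1 and Lemma 1. For sufficiency, take $\Theta=D_A$ and $M=2D_A$, and reorder the indices so that $A$ is lower triangular. For either sign of $y_j^{(k)}$, the iteration (3) reads

$$y_j^{(k+1)}=r_j^{(k)}+\frac{\omega_j}{y_j^{(k)}},\qquad r_j^{(k)}=\frac1{a_{jj}}\Big(q_j-\sum_{l<j}a_{jl}\,\xi_l(y^{(k)})\Big).$$

Let $(\xi^*,\eta^*)$ solve (1) and set $r_j^*=\xi_j^*-\eta_j^*/a_{jj}$. The known terms with $r_j^*=0$ form a smooth image of the set $\{\xi^*>0:\xi_j^*=\sqrt{\omega_j}\}$, so they form a null set. Take $q$ outside these $n$ sets. Since preimages of null sets under $g$ are null, almost every starting iterate generates a sequence in $\Omega$. We show by induction on $j$ that, along each such sequence, $\xi_j(y^{(k)})\to\xi_j^*$.

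The induction hypothesis gives $r_j^{(k)}\to r_j^*$. The non-zero numbers $p_k=\prod_{l<k}y_j^{(l)}$ satisfy

$$p_{k+2}=r_j^{(k)}p_{k+1}+\omega_jp_k.$$

Poincaré's theorem [12, Section 8.2] states that $p_{k+1}/p_k$ converges to a root of the limiting characteristic equation $\lambda^2=r_j^*\lambda+\omega_j$, provided that its roots have distinct moduli. This holds because $r_j^*\ne0$. The roots are $\xi_j^*$ and $-\eta_j^*/a_{jj}$, and (3) maps both to $(\xi_j^*,\eta_j^*)$. As $p_{k+1}/p_k=y_j^{(k)}$, the claim follows. □

### 3.3. Horizontal problems

For general $B$, we first consider splittings in which the first column of $N$ is zero. They include the Gauss-Seidel splitting and the unsplit choice $M=A+B\Theta$.

**Theorem 2.** *Let $\{A,B\}$ have the column $\mathcal W$-property, let $w>0$, and let the index 1 lie on a cycle of $B^{-1}A$. Let $M$ be non-singular with $Me_1=(A+B\Theta)e_1$. Let $G_0$ be obtained from $I-2M^{-1}B\Theta$ by deleting the first row and column. If $\rho(G_0)\ne1$, then a non-empty open set of known terms is obstructed.*

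**Proof.** Take $i=1$. At $s=1$ we have $Ke_1=Me_1$, so the first column of $G_\pm(1,d)$ is $-e_1$. The remaining eigenvalues tend to those of $G_0$ as $d\to0$. If $\rho(G_0)>1$, then (8) applies.

Let $\rho(G_0)<1$. For small $d>0$, both signs satisfy the spectral assumptions of Lemma 2 at $s=1$, with $v=e_1$ and with the same $u$. By (5) and (9),

$$\ell_\pm=\pm\frac{\kappa_1^\pm}{\omega_1}\,\frac{\theta_1-\sigma}{\theta_1+\sigma},\qquad
\kappa_1^++\kappa_1^-=2u^TM^{-1}(A+B\Theta)e_1=2.$$

The polynomial $\det(I+G_\pm(s,d))$ is affine in $s$ and vanishes at $s=1$. It is not identically zero, because $\det S\ne0$. Hence it equals $(s-1)P_\pm(d)$ with $P_\pm\not\equiv0$. By Lemma 4, we can choose a small $d>0$ with $P_+(d)P_-(d)(\theta_1-\sigma(d))\ne0$. Then $\kappa_1^\pm\ne0$ by (6).

If $\kappa_1^+$ and $\kappa_1^-$ are both positive, one of $\ell_\pm$ is positive and Lemma 2 applies. Otherwise they have opposite signs. Up to terms $O((s-1)^2)$,

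$$\lambda_+(s,d)=-1-\kappa_1^+(s-1),\qquad \lambda_-(1/s,d)=-1+\kappa_1^-(s-1).$$

Both eigenvalues are smaller than $-1$ when $s-1$ is small and has the sign of $\kappa_1^+$. So (8) applies. In all cases, openness follows from Lemma 1. □

**Remark 3.** The matrix $I-2M^{-1}B\Theta$ is the Jacobian of the unweighted iteration in the negative orthant. If it is a contraction in an absolute norm, such as a weighted maximum norm or the Euclidean norm, then $\rho(G_0)<1$.

For the Jacobi splitting, an obstructed known term can be given explicitly.

**Proposition 1.** *Let $M$ be the diagonal part of $A+B\Theta$. Assume that $M$ is non-singular and that $M^{-1}N$ is not nilpotent. Then the known term whose solution satisfies $\eta^*=\Theta\xi^*$ is obstructed in the sense (a).*

**Proof.** At all fixed points $D=I$, so $G=2M^{-1}N-I$. The matrix $M^{-1}N$ has zero trace and is not nilpotent. It therefore has an eigenvalue $\mu\ne0$ with $\operatorname{Re}\mu\le0$, and $|2\mu-1|>1$. □

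## 4. A lower bound for tuned parameters

In Section 3, the parameters are chosen before $q$. We now allow them to depend on the whole problem, including its solution. If $B=I$ and $A$ has unit diagonal, every AOR method (2) with $\gamma>0$, $\alpha>0$ and $\beta\in\mathbb R$ has the form

$$\Theta=\theta I,\qquad M=mI-\nu L_A,\qquad \theta>0,\quad m>0,\quad\nu\in\mathbb R, \tag{12}$$

whether or not $B$ is split.

**Theorem 3.** *For every $c\in(0,1)$ there are constants $n_0$ and $\Lambda$ such that, for every $n\ge n_0$, there is a WLCP of order $n$ with the following properties.*

- *(I) $A$ is a symmetric tridiagonal $M$-matrix with unit diagonal and $\|I-A\|_\infty\le c$. The weight is $w=e$, and the entries of $q$ are rational numbers of $O(n)$ bits.*
- *(II) For every choice (12), the iteration has an attracting 2-cycle, or all its $2^n$ fixed points satisfy*
$$\rho(G(y))\ge1-\Lambda\,(9/10)^n.$$

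**Proof.** The problem is a direct sum of blocks of order one and two, which we introduce in three steps. The mapping $g$ acts on each block separately.

Fix a choice (12). We may assume that some fixed point has $\rho(G)<1$ and that there is no attracting 2-cycle, since otherwise (II) holds. Then every block has a fixed point with $\rho(G)<1$. Moreover, no block has an attracting 2-cycle, because combining it with these fixed points would give one for $g$. In particular, no block is obstructed. Set $h=2/m$ and $h'=2\theta/m$.

*Step 1.* For an integer $L\ge1$, include the $2L$ scalar blocks with $A=1$ and $q=\pm(10/9)^k$, $k=1,\dots,L$. On the positive half-line, a scalar block iterates

$$f(z)=(1-h)z+h/z-hr,\qquad z=y,\quad r=-q.$$

On the negative half-line it iterates the same mapping, with $z=-\theta y$, $r=q$, and $h'$ in place of $h$.

For $0<h<1$ and $r>0$, put

$$E(h)=\frac{4(1-h)^2}{h(2-h)},\qquad\chi=\frac{r^2}{E(h)}.$$

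If $\chi>1$, there are distinct $z_1,z_2>0$ with $z_1z_2=h/(2-h)$ and $z_1+z_2=hr/(1-h)$. They form a 2-cycle, since $f(z_1)=(1-h)z_1+(2-h)z_2-hr=z_2$, and likewise $f(z_2)=z_1$. Using $z_1/z_2+z_2/z_1=4\chi-2$, we find

$$f'(z_1)f'(z_2)=1-4(1-h)(2-h)(\chi-1).$$

So the cycle is attracting whenever $1<\chi\le100/81$.

Suppose that $h<1/2$. Then $E(h)>1$. If also $E(h)<(100/81)^L$, one of the blocks has $\chi\in(1,100/81]$, which is excluded. Hence $(100/81)^L\le E(h)\le2/h$. The same argument applies to $h'$. Thus each of $h,h'$ is either at least $1/2$ or at most $\tau:=2(9/10)^{2L}$.

*Step 2.* Include the scalar blocks with $A=1$ and $q=\pm3/2$. The derivatives of $g$ at their fixed points are as follows.

| $q$ | positive fixed point | negative fixed point |
|---|---|---|
| $3/2$ | $1-5h/4$ | $1-5h'$ |
| $-3/2$ | $1-5h$ | $1-5h'/4$ |

If $h\le\tau$, then by Step 1 each entry of the first row is at least $1-5\tau$ or at most $-3/2$. Every fixed point of $g$ then has $\rho(G)\ge1-5\tau$. If $h'\le\tau$, the second row gives the same conclusion.

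It remains to exclude the case $h,h'\ge1/2$. In this case $1-5h$ and $1-5h'$ are at most $-3/2$. As both blocks have a fixed point with $\rho(G)<1$, we must have $h,h'<8/5$.

*Step 3.* The condition $(h,h')\in[1/2,8/5]^2$ confines $(m,\theta)$ to a compact set on which $m>\theta>0$. Include a block with $q=0$ and matrix

$$A_0=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}.$$

At each of its four fixed points,

$$\operatorname{tr}(I-G)=h(k_{11}+k_{22})+2\nu c\,k_{12}/m^2.$$

On our compact set, $K$ is bounded and $k_{12}=-c\Delta_{22}$ is bounded away from zero. Since $\rho(G)<1$ implies $|\operatorname{tr}(I-G)|<4$, we get $|\nu|\le\nu_0$, where $\nu_0$ depends only on $c$.

Thus $(m,\theta,\nu)$ lies in a compact set $\Pi$ that depends only on $c$. By Theorem 1 and Lemma 1, each point of $\Pi$ has a neighborhood on which some fixed rational $q\in\mathbb R^2$ is obstructed for $A_0$. Finitely many such neighborhoods cover $\Pi$, and we include one block $(A_0,q)$ for each of them. Then some block is obstructed, which excludes the case $h,h'\ge1/2$.

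The blocks of Steps 2 and 3 depend only on $c$. Let $n_1$ be their total order. For $n\ge n_0:=n_1+2$, take $L=\lfloor(n-n_1)/2\rfloor$ and repeat one scalar block if necessary. Then $5\tau\le\Lambda(9/10)^n$ with $\Lambda=10\,(10/9)^{n_1+1}$. □

**Remark 4.** The problems of Theorem 3 are easy in themselves. If $w$ is replaced by zero, the Jacobi method with $\gamma=1$ becomes $y\mapsto(I-A)\max(y,0)+q$, which contracts by the factor $c$.

For $w=e$, replace $\max(y,0)$ by $\xi=(y+\sqrt{y^2+4w})/2$ and put $\eta=\xi-y$. This is the known smoothing of [13,14]; see [15] for smoothing in modulus-based methods. The mapping still contracts by the factor $c$, and its fixed point solves (1). The lower bound is therefore due to the formulation (3).

## 5. Examples

Theorem 1 does not say whether an obstructed problem can satisfy the solution-dependent assumptions of [3]. The first example shows that it can.

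**Example 1.** Consider the Jacobi method with $\gamma=3$, so that $\Theta=9I$ and $M=10I$, for

$$A=\begin{pmatrix}1&-5\\1&1\end{pmatrix},\qquad B=I,\qquad q=\begin{pmatrix}-24\\12\end{pmatrix},\qquad w=\begin{pmatrix}432\\24\end{pmatrix}.$$

The matrix $A$ is a $P$-matrix. The second equation of (1) gives $\xi_1=12-\xi_2+24/\xi_2$. The residual of the first equation is positive at $\xi=(17,3)^T$ and negative at $\xi=(14,4)^T$. Hence $14<\xi_1^*<17$ and $3<\xi_2^*<4$, so that $1.4<t_1,t_2<3$.

The matrix $D_w^+$ of [3] is $T/9$. Therefore $I-2D_w^+$ has positive diagonal, and the diagonal of $\Theta(I-2D_w^+)=9I-2T$ exceeds that of $A$. Moreover, with $\langle A\rangle$ the comparison matrix,

$$\langle A\rangle+\Theta D_w^+=\begin{pmatrix}1+t_1&-5\\-1&1+t_2\end{pmatrix}$$

is an $M$-matrix. All the assumptions of [3, Theorem 4] hold.

Now let $z^+=(-2,4)^T$ and $z^-=(-4,2)^T$. At these points, $A\xi-\eta-q$ equals $10e$ and $-10e$, respectively. Thus $g(z^\pm)=z^\mp$. By (4),

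$$G(z^+)=\frac15\begin{pmatrix}-16&5\\-12&5/2\end{pmatrix},\qquad G(z^-)=\frac15\begin{pmatrix}-7&5\\-3&-2\end{pmatrix}.$$

Their product has trace $32/25$ and determinant $580/625$. Its eigenvalues are non-real and have modulus $\sqrt{580}/25<1$. So the cycle is attracting, and the conclusion of [3, Theorem 4] cannot be strengthened to convergence from almost every starting iterate.

**Example 2.** Problem 1 of [3, Section 5] uses $\gamma=1.5$ and $w=4e$, and the Jacobi method is reported to converge when $\xi^*=4e$ and $\eta^*=e$. Keep the same matrices, $\gamma$ and $w$, but choose $q$ so that $\xi^*=\frac43e$ and $\eta^*=3e$.

Then $\eta^*=\Theta\xi^*$, and $M^{-1}N$ is symmetric and non-zero. By Proposition 1 and Lemma 1, the Jacobi method fails from almost every starting iterate. The same is true for all nearby known terms.

## 6. Conclusions

Positive weights change the global behavior of the iteration (2). For the WLCP, consider lower triangular splittings that follow the pattern of $A$ and satisfy $m_{jj}\ne\theta_j$. Within this class, general convergence is possible exactly when the problem can be solved by substitution. The Jacobi, Gauss-Seidel and unsplit methods for horizontal problems fail in the same way under the assumptions of Section 3.3. Tuning the scalar AOR parameters to the problem does not restore the unweighted theory, since avoiding attracting cycles can force a convergence factor of at least $1-O(0.9^n)$.

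Our results do not cover arbitrary non-triangular splittings, general AOR splittings for horizontal problems, or the non-smooth Newton's method of [3]. Theorem 3 uses block diagonal problems and concerns scalar parameters, as in (2). It does not apply to diagonal parameter matrices adapted to the solution, and we do not claim that the base $9/10$ is optimal.
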